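\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\epsg}{\epsilon_{\mathrm g}}
\newcommand{\tepsg}{\widetilde\epsilon_{\mathrm g}}
\newcommand{\tepsf}{\widetilde\epsilon_{\mathrm f}}
\newcommand{\epsrel}{\epsilon_{\mathrm{rel}}}
\newcommand{\epsc}{\epsilon_{\mathrm c}}
\newcommand{\epsres}{\varepsilon_{\mathrm{res}}}
\newcommand{\thetam}{\theta_{\mathrm m}}
\newcommand{\varthetam}{\vartheta_{\mathrm m}}
\newcommand{\nuinc}{\nu_{\mathrm{inc}}}
\newcommand{\nudec}{\nu_{\mathrm{dec}}}
\newcommand{\kappag}{\kappa_{\mathrm g}}
\newcommand{\tkappag}{\widetilde\kappa_{\mathrm g}}
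\newcommand{\deltag}{\delta_{\mathrm g}}
\newcommand{\inappendix}{\par\nobreak\hfill{\small\itshape(Proof in the appendix)}\par}

\title{\bfseries A Short Proof of the Trial Bounds for\\
Safeguarded Accelerated Adaptive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Nesterov momentum is combined with a stochastic step search, the gradient
errors enter the analysis with random weights. Zhang, Liao, Han and Guo
controlled these weights for their method \texttt{SAAS} and obtained
high-probability trial bounds under heavy-tailed errors and under bounded
corruption. We give a short, self-contained proof of their three complexity
theorems, with no added hypothesis and no loss in any constant. For strongly
convex objectives, we sum the Lyapunov recursion only until the accepted weight
reaches a fixed level. A geometric series then bounds the total weight. For
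general convex objectives, the weighted errors are dominated by a multiple of
their plain average. The same application of Markov's inequality finishes both
cases. The argument also improves the strongly convex tail from $t^{1-q}$ to
$t^{-q}$ for errors with moments of order $q\in(1,2]$, and it lowers the
residual in the general convex bound.
\end{abstract}

\section{Introduction}

Momentum brings the cost of smooth convex minimization down to the optimal
order, and backtracking attains that order without knowledge of the smoothness
constant \cite{Nes04,BT09}. Random oracle errors make the two devices harder to
combine. The gradient error influences whether a trial is accepted, acceptance
determines the later momentum coefficients, and these coefficients determine
how much each error counts.

Zhang, Liao, Han and Guo \cite{ZLHG26} resolve this difficulty for a method
they call \emph{Safeguarded Accelerated Adaptive Search} (\texttt{SAAS}),
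applied to
\[
\min_{x\in\mathbb R^n}\ \phi(x).
\]
Their main results are three high-probability bounds on the number of trials
needed to reach a target accuracy. Two concern strongly convex objectives,
with finite-moment or corrupted gradients. The third concerns general convex
objectives with finite-moment gradients. Theirs are the only proofs we know,
and our purpose is to give simpler ones.

The main simplification is easiest to see in the strongly convex case with
finite moments. Let $\Phi_i$ be the Lyapunov value at trial $i$, $\hat\alpha_i$
the momentum weight, $\Theta_i$ the acceptance indicator and $W_i$ the norm of
the gradient error. As shown in \cite{ZLHG26}, until the target is reached,
\begin{equation}\label{eq:intro}
\ln\Phi_{i+1}\le\ln\Phi_i-\Theta_i\hat\alpha_i
+\mathrm{const}\cdot\hat\alpha_iW_i .
\end{equation}
The original proof sums \eqref{eq:intro} up to a fixed trial $t$. The total
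weight $\sum_{i\le t}\hat\alpha_i$ is then random, and the errors have to be
controlled at all of its possible scales at once. However, a run that has not
reached the target by trial $t$ has not reached it earlier either, so we may
end the sum wherever we like. We end it when $\sum_i\Theta_i\hat\alpha_i$ first
reaches a prescribed level. The total weight then has a deterministic bound of
the same order as the progress made, and a single moment estimate suffices.

\subsection{Problem setting and oracle models}

The setting is that of \cite{ZLHG26}.

\begin{assumption}[Objective]\label{ass:obj}
The function $\phi$ is differentiable and has a minimizer $x^\star$, with value
$\phi^\star$. For some $L>0$, some $0\le\mu\le L$ and all $x,y$,
\[
\tfrac\mu2\|y-x\|^2\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle
\le\tfrac L2\|y-x\|^2 .
\]
\end{assumption}

\begin{assumption}[First-order oracle]\label{ass:fo}
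A query $(y,\gamma)$ returns a random vector $G$. At every query, the error
$W=\|G-\nabla\phi(y)\|$ obeys the same one of two models, whose parameters are
nonnegative.
\begin{itemize}[leftmargin=*]
\item \emph{Stochastic oracle} (sFO): $\E W\le\epsg$ and
$\E|W-\E W|^q\le\upsilon$, where $q>1$.
\item \emph{Corrupted oracle} (cFO):
$\Prob\{W\le\epsg+\kappag\gamma\|G\|\}\ge1-\deltag$, and $W\le\epsg+\epsc$
almost surely.
\end{itemize}
\end{assumption}

\begin{assumption}[Zeroth-order oracle]\label{ass:zo}
A query consisting of three points and a step size $\gamma$ returns random
values $f$ at these points. Almost surely, any two of the points $u,u'$ satisfy
$|f(u)-f(u')-\phi(u)+\phi(u')|\le\gamma\epsilon_{\mathrm f}$.
\end{assumption}

These assumptions hold throughout. The method is given bounds
$\tepsg\ge\epsg$ and $\tepsf\ge\epsilon_{\mathrm f}$.

\subsection{Contributions}

Theorems~\ref{thm:sfo}--\ref{thm:gc} contain the three complexity theorems of
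\cite[Sections~3.2--3.3]{ZLHG26}; Remark~\ref{rem:compare} compares the
statements. Apart from textbook inequalities, their proofs cite only the
von Bahr--Esseen inequality.

\begin{itemize}[leftmargin=0.4cm]
\item In the strongly convex sFO case, stopping the sum removes the maximal
inequality, the dyadic decomposition and the time-uniform concentration bound
of the original proof. We compare the total and accepted weights by charging
each trial to the preceding accepted one (Lemma~\ref{lem:weights}). This
replaces an implicit differentiation of the momentum equation, together with
the uniform bound on its root that the differentiation needs. The sharper tail
$t^{-q}$ follows in a few more lines.

\item In the general convex case, a shift of the Lyapunov function absorbs the
relaxation terms, and the errors reduce to an unweighted average. This replaces
a two-sided estimate of the contraction product, time-dependent majorants of
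the weights, and a summation by parts.

\item The only qualitative fact we use about the momentum equation is that it
forms a convex combination. The five-part parameter lemma and the abstract
stopping-time theorem of \cite{ZLHG26} are not needed in any of the three
cases. For cFO this is the main saving, and the estimates otherwise follow the
original ones.
\end{itemize}

The algorithm, its Lyapunov function and the one-step inequality are due to
\cite{ZLHG26}, and the count of reliable trials is also known. We prove them in
full; Section~\ref{sec:related} gives the attributions.

\section{Algorithm: Safeguarded Accelerated Adaptive Search}

\subsection{Algorithmic conventions}

The inputs are a point $x_1$ and parameters
\[
0<\thetam<\theta<1,\quad \varthetam\in[0,1),\quad \epsrel>0,\quad
0<\nudec<1<\nuinc,\quad 0<\gamma_0\le\gamma_{\max},
\]
together with $\alpha_0\in(\sigma\sqrt{2\thetam\mu\gamma_0},1)$, where
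$\sigma:=1-\varthetam$. As in \cite{ZLHG26}, $\gamma_{\max}=1/(2\mu)$ when
$\mu>0$, and $\nuinc=\nudec^{-m}$ for an integer $m\ge1$. We abbreviate
\[
A:=\frac{\tepsg^2}{2(1-\theta)}+2\tepsf,\qquad
p_0:=\frac1{m+1},\qquad r:=\tepsg-\epsg .
\]
We write the method in terms of its auxiliary point $z_t$.
Appendix~\ref{app:aux} checks that this is the algorithm of \cite{ZLHG26}.
Start from $z_1=x_1$ and $\hat\gamma_1=\gamma_0/\nuinc$. Trial $t\ge1$ has
three phases.

\paragraph{Phase 1: Momentum.}
Put $\eta_t:=\alpha_{t-1}^2/(2\thetam\sigma^2\gamma_{t-1})$, and let
$\hat\alpha_t\in(0,1)$ solve
\begin{equation}\label{eq:alpha}
\hat\eta_t:=\frac{\hat\alpha_t^2}{2\thetam\sigma^2\hat\gamma_t}
=(1-\hat\alpha_t)\eta_t+\hat\alpha_t\mu .
\end{equation}
There is exactly one such root, because $2\thetam\sigma^2\mu\hat\gamma_t<1$.
With $\hat\beta_t:=\hat\alpha_t\mu/\hat\eta_t\in[0,1)$, define two points
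$\hat y_t,v_t$ of the segment $[x_t,z_t]$ by
\begin{equation}\label{eq:y}
\sigma(1-\hat\alpha_t)(\hat y_t-x_t)=\hat\alpha_t(1-\hat\beta_t)(z_t-\hat y_t),
\qquad v_t:=(1-\hat\beta_t)z_t+\hat\beta_t\hat y_t .
\end{equation}

\paragraph{Phase 2: Oracle calls.}
Obtain $G_t$ at $(\hat y_t,\hat\gamma_t)$ and put
$\hat x_{t+1}:=\hat y_t-\hat\gamma_tG_t$. Obtain values $f_t$ at
$x_t,\hat y_t,\hat x_{t+1}$ with step size $\hat\gamma_t$.

\paragraph{Phase 3: Tests and updates.}
The trial is \emph{accepted}, written $\Theta_t=1$, if it passes the active
tests among
\begin{align}
f_t(\hat x_{t+1})&\le f_t(\hat y_t)-\theta\hat\gamma_t\|G_t\|^2
+\hat\gamma_t(A-\tepsf),\tag{I}\label{test1}\\
f_t(\hat y_t)&\le f_t(x_t)+\langle G_t,\hat y_t-x_t\rangle
+\tepsg\|\hat y_t-x_t\|+\hat\gamma_t\tepsf.\tag{II}\label{test2}
\end{align}
Test \eqref{test1} is always active. Test \eqref{test2} is optional under sFO
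and is not used under cFO. Acceptance sets
\begin{equation}\label{eq:z}
(x_{t+1},\alpha_t,\gamma_t)=(\hat x_{t+1},\hat\alpha_t,\hat\gamma_t),\qquad
z_{t+1}=v_t-\frac{\hat\alpha_t}{\sigma\hat\eta_t}G_t .
\end{equation}
Rejection, written $\Theta_t=0$, sets
$(x_{t+1},z_{t+1},\alpha_t,\gamma_t)=(x_t,z_t,\alpha_{t-1},\gamma_{t-1})$.
A trial is \emph{reliable} if it is accepted and $\|G_t\|\ge\epsrel$. After a
reliable trial, $\hat\gamma_{t+1}=\min\{\nuinc\hat\gamma_t,\gamma_{\max}\}$.
After any other trial, $\hat\gamma_{t+1}=\nudec\hat\gamma_t$.

\subsection{Stochastic Process and Filtration}

Let $\mathcal F_t$ be generated by the oracle outputs of the first $t$ trials,
and write $\E_t=\E[\,\cdot\mid\mathcal F_{t-1}]$ and
$W_t=\|G_t-\nabla\phi(\hat y_t)\|$. The oracle guarantees hold at each call
conditionally on all earlier outputs. The quantities
$\hat\gamma_t,\hat\alpha_t,\hat y_t$ are \emph{predictable}, that is,
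$\mathcal F_{t-1}$-measurable. We ignore null sets.

\begin{definition}[Stopping time]
For targets $\varepsilon>0$ and $\varepsilon_\nabla\ge0$, let
\[
T:=\inf\bigl\{t\ge1:\ \min\{\phi(\hat x_{t+1}),\phi(\hat y_t)\}-\phi^\star
\le\varepsilon\ \text{ or }\ \|\nabla\phi(\hat y_t)\|\le\varepsilon_\nabla\bigr\}.
\]
\end{definition}

\subsection{Counting reliable trials}

We assume the calibration $r>(\upsilon/(1-p_0))^{1/q}$ under sFO, and
$\deltag<1-p_0$ under cFO. Set
\[
(\epsilon_0,\kappa,p):=
\begin{cases}
(\tepsg,\ 0,\ 1-\upsilon/r^q)&\text{under sFO},\\
(\epsg,\ \kappag,\ 1-\deltag)&\text{under cFO},
\end{cases}
\qquad
\bar\gamma:=\min\Bigl\{\frac{1-\theta}{L+2\kappa},\hat\gamma_1\Bigr\}.
\]
The calibration says that $p>p_0$.

\begin{definition}[True and good trials]
Trial $i$ is \emph{true} if $W_i\le\epsilon_0+\kappa\hat\gamma_i\|G_i\|$, and
$I_i$ is the indicator of this event. It is \emph{good} if it is reliable and
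$\nuinc\hat\gamma_i>\bar\gamma$. Let $N(t)$ be the number of good trials among
the first $t$.
\end{definition}

In both models $\E_iI_i\ge p$; under sFO this is Markov's inequality. For
$\hat p\in(p_0,p)$, put
\begin{gather*}
N_0:=p_0\Bigl\lceil\frac{\ln(\hat\gamma_1/\bar\gamma)}{\ln(1/\nudec)}\Bigr\rceil,
\qquad \bar N(t):=\frac{\hat p-p_0}{m}\,t-N_0,\\
\pi_t:=\exp\Bigl(-\frac{(p-\hat p)^2}{2p}\,t\Bigr),\qquad
\mathcal E_t:=\Bigl\{T>t,\ \sum_{i\le t}I_i\ge\hat pt\Bigr\}.
\end{gather*}

\begin{lemma}[Number of good trials]\label{lem:count}
For every $t\ge1$, $\Prob\{T>t\}\le\pi_t+\Prob(\mathcal E_t)$. Moreover,
$N(t)\ge\bar N(t)$ on $\mathcal E_t$, provided that
\begin{equation}\label{eq:grad}
\|\nabla\phi(\hat y_i)\|\ge\epsilon_0+(1+\kappa\bar\gamma)\epsrel
\qquad\text{for all }i<T.
\end{equation}
\inappendix
\end{lemma}

Each theorem will therefore follow from a bound on $\Prob(\mathcal E_t)$.

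\subsection{Momentum Weights and Lyapunov Function}

We have $\eta_1>\mu$ and $\eta_{t+1}\in\{\eta_t,\hat\eta_t\}$. Since
\eqref{eq:alpha} is a convex combination, induction gives
\begin{equation}\label{eq:eta}
\mu<\hat\eta_t\le\eta_t\qquad(t\ge1).
\end{equation}
Define the accepted weights, their partial sums (with $S_0=0$), and two
constants:
\[
a_t:=\Theta_t\hat\alpha_t,\qquad S_t:=\sum_{i\le t}a_i,\qquad
C_\alpha:=\sqrt{\frac{2\thetam\mu\bar\gamma}{\nuinc}},\qquad
K:=\frac{2\sqrt{\nuinc}}{1-\nudec}.
\]
By the first inequality in \eqref{eq:eta}, every good trial has
$a_t\ge\sigma C_\alpha$. The second inequality shows that rejected trials
cannot carry much weight.

\begin{lemma}[Total weight]\label{lem:weights}
For every $j\ge1$, $\ \sum_{i\le j}\hat\alpha_i\le K(1+S_{j-1})$.
\end{lemma}

\begin{proof}
Charge trial $i$ to the last accepted trial $s<i$, or to $s=0$ if there is
none. The trials strictly between $s$ and $i$ were rejected, so
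$\hat\eta_i\le\eta_i$ gives
\[
\hat\alpha_i\le\alpha_s\sqrt{\hat\gamma_i/\gamma_s}
\le\alpha_s\sqrt{\nuinc}\;\nudec^{(i-s-1)/2}.
\]
The weight charged to $s$ is thus at most
$\alpha_s\sqrt{\nuinc}/(1-\sqrt{\nudec})\le K\alpha_s$. Sum over $s=0$ and the
accepted $s\le j-1$, and use $\alpha_0<1$.
\end{proof}

\begin{definition}[Lyapunov function]
$\Phi_t:=\phi(x_t)-\phi^\star+\frac{\eta_t}2\|z_t-x^\star\|^2$.
\end{definition}

Each $x_i$ is either $x_1=\hat y_1$ or a candidate accepted before trial $i$.
Hence
\begin{equation}\label{eq:before}
1\le t<T\quad\Longrightarrow\quad\Phi_1,\dots,\Phi_{t+1}>\varepsilon .
\end{equation}

\begin{lemma}[One step]\label{lem:step}
Rejection leaves $\Phi_t$ unchanged. On an accepted trial,
\begin{equation}\label{eq:step}
\Phi_{t+1}\le(1-\alpha_t)\Phi_t+W_t\|d_t\|-J_t
+\gamma_t\bigl[A-(\theta-\thetam)\|G_t\|^2\bigr],
\end{equation}
where
\begin{align*}
d_t&:=\tfrac{\alpha_t}\sigma(v_t-x^\star)
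=(1-\alpha_t)(\hat y_t-x_t)+\tfrac{\alpha_t}\sigma(\hat y_t-x^\star),\\
J_t&:=(1-\alpha_t)\tfrac\mu2\|\hat y_t-x_t\|^2
+\tfrac{\alpha_t\varthetam}\sigma
\bigl[\phi(\hat y_t)-\phi^\star+\tfrac\mu2\|\hat y_t-x^\star\|^2\bigr]\ge0 .
\end{align*}
If $\mu>0$, then $\|d_t\|\le(\alpha_t/\sigma)\sqrt{2\Phi_t/\mu}$.
\end{lemma}

\begin{proof}
The two forms of $d_t$ agree by \eqref{eq:y}. Drop hats and indices, and mark
updated quantities with a plus sign. By \eqref{eq:alpha},
$\eta^+(1-\beta)=(1-\alpha)\eta$ and $\eta^+\beta=\alpha\mu$. So \eqref{eq:z}
and convexity of the squared norm give
\begin{align*}
\tfrac{\eta^+}2\|z^+-x^\star\|^2
&=\tfrac{\eta^+}2\|v-x^\star\|^2-\langle G,d\rangle+\thetam\gamma\|G\|^2\\
&\le(1-\alpha)\tfrac\eta2\|z-x^\star\|^2+\alpha\tfrac\mu2\|y-x^\star\|^2
-\langle\nabla\phi(y),d\rangle+W\|d\|+\thetam\gamma\|G\|^2 .
\end{align*}
By Assumption~\ref{ass:obj},
\[
\langle\nabla\phi(y),d\rangle\ge
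(1-\alpha)\bigl[\phi(y)-\phi(x)+\tfrac\mu2\|y-x\|^2\bigr]
+\tfrac\alpha\sigma\bigl[\phi(y)-\phi^\star+\tfrac\mu2\|y-x^\star\|^2\bigr].
\]
Test \eqref{test1} and Assumption~\ref{ass:zo} give
$\phi(x^+)\le\phi(y)-\theta\gamma\|G\|^2+A\gamma$. Combining the three
inequalities, with $\alpha/\sigma=\alpha+\alpha\varthetam/\sigma$, proves
\eqref{eq:step}. If $\mu>0$, strong convexity and $\eta>\mu$ place both $x$ and
$z$ within distance $\sqrt{2\Phi/\mu}$ of $x^\star$. The same then holds for
$v\in[x,z]$.
\end{proof}

\section{Complexity analysis}

\subsection{A common error bound}

The von Bahr--Esseen inequality \cite[Theorem~2]{vBE65} states that martingale
differences $\xi_i$ satisfy $\E|\sum_i\xi_i|^q\le2\sum_i\E|\xi_i|^q$ for
$1\le q\le2$. Both sFO theorems use it through the next lemma.

\begin{lemma}[Weighted errors]\label{lem:err}
Assume sFO with $1<q\le2$. Let $b_1,\dots,b_t\in[0,1]$ be predictable, with
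$\sum_ib_i\le H$ for a constant $H>0$. Then
\[
\Prob\Bigl\{\sum_{i\le t}b_iW_i>\tepsg H\Bigr\}
\le\frac{2(1-p_0)}{H^q}\,\E\sum_{i\le t}b_i\le\frac{2(1-p_0)}{H^{q-1}} .
\]
\end{lemma}

\begin{proof}
Since $\E_iW_i\le\epsg$, the event implies $M:=\sum_ib_i(W_i-\E_iW_i)>rH$. The
von Bahr--Esseen inequality and $b_i^q\le b_i$ give
$\E|M|^q\le2\upsilon\,\E\sum_ib_i$. Apply Markov's inequality and
$\upsilon<(1-p_0)r^q$.
\end{proof}

\subsection{Strongly Convex Objectives}

Let $\mu>0$ and $\varepsilon_\nabla=0$. If $\Phi_1\le\varepsilon$, then $T=1$
by \eqref{eq:before}. We therefore assume that
$\ell:=\ln(\Phi_1/\varepsilon)>0$. The constants not defined in the statements
are listed in Table~\ref{tab:const}.

\begin{theorem}[Strongly convex sFO]\label{thm:sfo}
Assume sFO with $1<q\le2$, and
\[
\varthetam=0,\qquad \epsrel^2>\frac A{\theta-\thetam},\qquad
\mu\varepsilon>\max\{2\epsrel^2,\ C_{\mathrm s}^2\tepsg^2\}.
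\]
Let $\hat p\in(p_0,p)$. For every integer
\begin{equation}\label{eq:t-sfo}
t\ge\frac m{\hat p-p_0}\Bigl[N_0+\frac{1+2\ell}{C_\alpha}\Bigr],
\end{equation}
we have, with $B:=C_\alpha\bar N(t)$,
\begin{equation}\label{eq:p-sfo}
\Prob\{T>t\}\le\pi_t+\frac{2(1-p_0)}{B^{q-1}} .
\end{equation}
\inappendix
\end{theorem}

Once the sum is stopped, other martingale inequalities can take the place of
Lemma~\ref{lem:err}. Parts (ii) and (iii) below recover the tail refinements of
\cite{ZLHG26}, and part (i) goes beyond them.

\begin{corollary}[Other tails]\label{cor:tails}
With the remaining hypotheses of Theorem~\ref{thm:sfo} unchanged, the last term
in \eqref{eq:p-sfo} may be replaced as follows.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item If $1<q\le2$, by $4(1-p_0)(1+\ell)/B^q$.
\item If $q>2$, by
\[
\exp\Bigl(-\frac{2B}{(q+2)^2e^q(1-p_0)^{2/q}}\Bigr)
+\frac{2(1+2/q)^q(1-p_0)}{B^{q-1}} .
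\]
\item Suppose that the oracle satisfies $\E\exp(|W-\E W|^q)\le e^\upsilon$ with
$1<q\le2$ and $\upsilon>0$. Redefine $p:=1-\exp(\upsilon-r^q)$, and take
$p>p_0$ as the calibration. Then the term may be replaced by
$\exp\bigl(-r^2B/[4(e^\upsilon-1)+2r]\bigr)$.
\end{enumerate}
\inappendix
\end{corollary}

\begin{remark}[Cost of confidence]
In (i), the polynomial term is below $\delta$ once
$B\ge(4(1+\ell)/\delta)^{1/q}$, whereas \eqref{eq:p-sfo} asks for $B$ of order
$\delta^{-1/(q-1)}$. Since $B$ grows linearly in $t$, parts (i) and (ii) also
give $\E T<\infty$ for every $q>1$. The finite-moment bounds of \cite{ZLHG26}
give this for $q>2$.
\end{remark}

\begin{theorem}[Strongly convex cFO]\label{thm:cfo}
Assume cFO, let $\varthetam=\tepsg/(\tepsg+2\epsrel)$, and suppose that
\[
\Delta_{\mathrm c}:=\theta-\thetam-A/\epsrel^2>0,\qquad
\kappag<\tkappag:=\mu\sqrt{\Delta_{\mathrm c}}\min\{\sqrt2,2\sigma\}.
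\]
Let the target satisfy
\begin{gather}
\epsg\le\varthetam\sqrt{2\mu\varepsilon},\qquad
\epsg+(1+\kappag\bar\gamma)\epsrel<\sqrt{2\mu\varepsilon},\label{eq:eps-cfo1}\\
1+\frac{C_1}\varepsilon+\frac{\deltag C_2}{\sqrt\varepsilon}
<\exp\Bigl(\frac{C_\kappa(p-p_0)}m\Bigr).\label{eq:eps-cfo2}
\end{gather}
Define
\[
R:=1+\frac{C_2\sqrt\varepsilon}{\varepsilon+C_1},\qquad
D:=\frac{C_\kappa}m+\ln R,\qquad
p':=p_0+\frac{\ln(1+C_1/\varepsilon)+(1-p_0)\ln R}D .
\]
Then $p_0\le p'<p$. For every $\hat p\in(p',p)$ and every integer
$t\ge(\ell+C_\kappa N_0)/[D(\hat p-p')]$, we have $\Prob\{T>t\}\le\pi_t$.
\inappendix
\end{theorem}

\subsection{General Convex Objectives}

\begin{theorem}[General convex sFO]\label{thm:gc}
Let $\mu=0$. Assume sFO with $1<q\le2$ and, for a constant $\Omega>0$,
\[
\varthetam=0,\qquad
\epsrel^2>\frac{(\nuinc-\nudec)A}{(1-\nudec)(\theta-\thetam)},\qquad
\sup_{t\ge1}\|z_t-x^\star\|\le\Omega\quad\text{a.s.}
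\]
Let $\hat p\in(p_0,p)$, $\varepsilon>\epsres$ and
$\varepsilon_\nabla>\epsrel+\tepsg$. For every integer
\begin{equation}\label{eq:t-gc}
t\ge\max\Biggl\{1,\ \frac{3mN_0}{\hat p-p_0},\
\sqrt{\frac{C_{\hat p}\Phi_1}{\varepsilon-\epsres}}\Biggr\},
\end{equation}
we have $\Prob\{T>t\}\le\pi_t+2(1-p_0)/t^{q-1}$.
\inappendix
\end{theorem}

\begin{table}[ht]
\centering
\caption{Constants in the three theorems. Here $C_0:=(1+\nuinc)/(1-\thetam)$
and $\chi:=1-(\kappag/\tkappag)^2$.}
\label{tab:const}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{@{}cll@{}}
\toprule
Theorem & Definition & Counterpart in \cite{ZLHG26}\\
\midrule
\ref{thm:sfo} &
$C_{\mathrm s}:=\dfrac{(\theta+3\thetam)\sqrt{2\nuinc}}{\thetam(1-\nudec)}$ &
$(1+C_0)\,C_{\mathrm s}$\\
\ref{thm:cfo} &
$C_1:=\dfrac{2\tepsg^2+\tepsf}{2\mu}+\dfrac{C_0A}{2\mu\thetam\sigma^2}$ &
the same\\
\ref{thm:cfo} &
$C_2:=\dfrac{C_0\epsc}\sigma\sqrt{\dfrac2\mu}$,\quad
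$C_\kappa:=-\ln(1-\chi\sigma C_\alpha)$ &
the same\\
\ref{thm:gc} &
$C_{\hat p}:=\Bigl[\dfrac{3m}{(\hat p-p_0)\alpha_0}\Bigr]^2
\dfrac{\nuinc\gamma_0}{\bar\gamma}$ &
the same\\
\ref{thm:gc} &
$\Gamma:=\alpha_0\sqrt{\dfrac{C_{\hat p}\gamma_{\max}}{\gamma_0}}
=\dfrac{3m}{\hat p-p_0}\sqrt{\dfrac{\nuinc\gamma_{\max}}{\bar\gamma}}$ &
$B_{\hat p}\ge\Gamma^2/2$\\
\ref{thm:gc} &
$\epsres:=\Omega\Gamma\tepsg+\dfrac{A\gamma_{\max}}{1-\nudec}$ &
$\Omega B_{\hat p}\tepsg+\dfrac{(A+\tepsf)\gamma_{\max}}{1-\nudec}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Comparison with the original statements]\label{rem:compare}
In \cite{ZLHG26}, $m$ is written $(1-p_0)/p_0$ and $\Phi_1$ is written
$\Phi_0$. The conclusions there concern $\{T>t+1\}$, a subset of $\{T>t\}$.
For $\mu>0$ there is also an upper bound on $\alpha_0$, which we do not need.

The original of Theorem~\ref{thm:sfo} has the same trial bound, a larger
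$C_{\mathrm s}$, and $6/(1-2^{1-q})$ in place of the factor $2$ in
\eqref{eq:p-sfo}. The original of Theorem~\ref{thm:cfo} states
\eqref{eq:eps-cfo1}--\eqref{eq:eps-cfo2} solved for $\varepsilon$, and it also
requires $t\ge mN_0/(\hat p-p_0)$. The original of Theorem~\ref{thm:gc} has
$A+\tepsf$ in place of $A$ in the condition on $\epsrel$. Its residual is
larger than ours, because $\Gamma>3$ gives $B_{\hat p}>\Gamma$. Each theorem
above therefore implies its original.
\end{remark}

\section{Related work}\label{sec:related}

The proofs draw on three bodies of work.

\paragraph{Accelerated adaptive search.}
Nguyen, Scheinberg and Tran \cite{NST24} bounded the expected number of trials
of a stochastic FISTA step search whose gradient errors decay. Zhang, Liao, Han
and Guo \cite{ZLHG26} allowed persistent errors, and theirs is the closest work
to this one. We take from it Lemma~\ref{lem:step}, the small-step acceptance
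estimate, the recursion \eqref{eq:intro}, the splitting of the cFO error, and
the exponential moment estimate in Corollary~\ref{cor:tails}(iii).
Lemma~\ref{lem:step} is itself a variant of Nesterov's analysis
\cite[Section~2.2]{Nes04}, which is also the source of the growth estimate for
$\lambda_t^{-1/2}$ in the proof of Theorem~\ref{thm:gc}.

\paragraph{Probabilistic models and counting arguments.}
The count of true, successful and large steps goes back to Cartis and
Scheinberg \cite{CS18}, with high-probability versions in \cite{JSX24,SX25}.
The proof in \cite{ZLHG26} imports two counting lemmas from \cite{SX25}. Xie
\cite[Proposition~1]{Xie26} derives such a count by telescoping the logarithmic
distances of the step size above and below its threshold. The potential in our
proof of Lemma~\ref{lem:count} is, up to rounding, a fixed combination of those
two distances, and we claim no novelty for it. Placing the step size inside a
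Lyapunov function, as we do for Theorem~\ref{thm:gc}, is familiar from
\cite{BCMS19,PS20}.

\paragraph{Stopped sums.}
Stopping a martingale when a predictable clock reaches a given level is a
classical device. In \cite{ZLHG26} it appears inside the concentration
argument, once for each dyadic scale. We apply it once, to the Lyapunov
recursion itself. Corollary~\ref{cor:tails}(i) bounds the mean of the clock by
a Wald-type argument and then inserts this bound in a moment inequality. Moments
of first passage times of random walks are treated in the same way
\cite{Gut74}.

\section{Conclusion}

The random weights in the analysis of \texttt{SAAS} need no concentration
theory of their own. Geometric decay over rejected trials bounds their sum, and
the hitting-time formulation allows that sum to end at a convenient level. When
$\mu=0$, monotonicity of the contraction product removes the weights
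altogether. The general convex theorem still assumes a bounded auxiliary
trajectory, as the original does, and the present argument does not address
whether that assumption can be removed.

\appendix
\section{Proofs}

\subsection{Auxiliary results}\label{app:aux}

\paragraph{The two forms of the algorithm.}
The method of \cite{ZLHG26} has the same coefficients
$\hat\alpha_t,\hat\beta_t$, tests and step sizes as ours. In place of $z_t$ it
stores a point $\bar x_t$, with $x_0=\bar x_1=x_1$. In terms of
\[
z_t:=x_t+\sigma\,\frac{1-\alpha_{t-1}}{\alpha_{t-1}}\,(\bar x_t-x_{t-1}),
\]
its extrapolation is
\[
\hat y_t=x_t+\frac{\hat\alpha_t(1-\hat\beta_t)}
{\sigma(1-\hat\alpha_t)+\hat\alpha_t(1-\hat\beta_t)}\,(z_t-x_t),
\]
which is \eqref{eq:y}. Rejection preserves $x_t$, $\alpha_{t-1}$ and
$\bar x_t-x_{t-1}$, and hence $z_t$. Acceptance sets $\bar x^+=y-\gamma'G$ with
$\gamma'=\gamma(2\thetam-\alpha/\sigma)/(1-\alpha)$. Then \eqref{eq:y} gives
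\[
z^+=y-\gamma G+\sigma\,\frac{1-\alpha}\alpha\,(y-x-\gamma'G)
=v-\frac{2\thetam\sigma\gamma}\alpha\,G,
\]
which is \eqref{eq:z}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:count}}]
\emph{Step 1: True trials are frequent.}
For $s\ge0$, we have $\E_ie^{-sI_i}\le1-p(1-e^{-s})\le e^{-p(s-s^2/2)}$.
Iterating and applying Markov's inequality with $s=(p-\hat p)/p$ gives
$\Prob\{\sum_{i\le t}I_i<\hat pt\}\le\pi_t$. This proves the first claim.

\smallskip\noindent
\emph{Step 2: A true trial $i<T$ with $\hat\gamma_i\le\bar\gamma$ is reliable.}
Here $(L/2+\kappa)\hat\gamma_i\le(1-\theta)/2$. Smoothness,
Assumption~\ref{ass:zo} and Young's inequality give
\begin{align*}
\frac{f_i(\hat x_{i+1})-f_i(\hat y_i)}{\hat\gamma_i}
&\le-\bigl(1-\tfrac L2\hat\gamma_i\bigr)\|G_i\|^2+W_i\|G_i\|+\tepsf\\
&\le-\tfrac{1+\theta}2\|G_i\|^2+\tepsg\|G_i\|+\tepsf
\le-\theta\|G_i\|^2+A-\tepsf,
\end{align*}
which is \eqref{test1}. Under sFO, test \eqref{test2} follows from convexity,
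Assumption~\ref{ass:zo} and $W_i\le\tepsg$. Finally,
$\|\nabla\phi(\hat y_i)\|\le\epsilon_0+(1+\kappa\bar\gamma)\|G_i\|$, so
\eqref{eq:grad} forces $\|G_i\|\ge\epsrel$.

\smallskip\noindent
\emph{Step 3: Telescoping.}
Let $k_i:=\lceil\ln(\hat\gamma_i/\bar\gamma)/\ln(1/\nudec)\rceil$ and
$h_i:=\max\{mk_i,-k_i\}\ge0$. For $i<T$,
\begin{equation}\label{eq:V}
(m+1)I_i-1+h_{i+1}-h_i\le m(m+1)\,\mathbf 1\{\text{trial $i$ is good}\}.
\end{equation}
There are three cases to check.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If the trial is not reliable, then $k_{i+1}=k_i-1$. Either $k_i\ge1$ and
$h$ falls by $m$, or $k_i\le0$, $h$ rises by $1$, and $I_i=0$ by Step~2.
\item If it is reliable but not good, then
$\nuinc\hat\gamma_i\le\bar\gamma\le\gamma_{\max}$. So $k_{i+1}=k_i+m\le0$, and
$h$ falls by $m$.
\item If it is good, then $k_i\le k_{i+1}\le k_i+m$, and $h$ rises by at most
$m^2$.
\end{itemize}
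Since $k_1\ge0$, we have $h_1=mk_1=m(m+1)N_0$. On $\mathcal E_t$, sum
\eqref{eq:V} over $i\le t$ and divide by $m(m+1)$ to obtain
$N(t)\ge\bar N(t)$.
\end{proof}

\subsection{Complexity results}

When $\mu>0$, the standard inequality
$\|\nabla\phi(y)\|^2\ge2\mu(\phi(y)-\phi^\star)$ gives
\begin{equation}\label{eq:PL}
\|\nabla\phi(\hat y_i)\|>\sqrt{2\mu\varepsilon}\qquad(i<T).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sfo}}]
\emph{Step 1: The logarithmic recursion.}
Let $i<T$. Since $C_{\mathrm s}^2>2$, \eqref{eq:PL} gives
$\|\nabla\phi(\hat y_i)\|>2\max\{\epsrel,\tepsg\}$. This proves
\eqref{eq:grad}. It also shows that $\|G_i\|\ge\epsrel$ or $W_i>\epsrel$, and
in either case
\[
A-(\theta-\thetam)\|G_i\|^2\le(\theta-\thetam)\epsrel W_i .
\]
On an accepted trial, insert this in \eqref{eq:step}. We have
$\gamma_i\le\alpha_i/(2\thetam\mu)$ by \eqref{eq:eta}, as well as
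$\epsrel\le\sqrt{\mu\varepsilon/2}$ and $\Phi_i>\varepsilon$. Hence
\[
\frac{\Phi_{i+1}}{\Phi_i}
\le1-a_i+\Bigl(\sqrt2+\frac{\theta-\thetam}{2\sqrt2\,\thetam}\Bigr)
\frac{\hat\alpha_iW_i}{\sqrt{\mu\varepsilon}}
\le1-a_i+\frac{\hat\alpha_iW_i}{2K\tepsg},
\]
because the bracket equals $C_{\mathrm s}/(2K)$. The same bound holds trivially
on a rejected trial. Using $\ln x\le x-1$, summing, and recalling from
\eqref{eq:before} that $\Phi_{j+1}>\varepsilon$, we obtain
\begin{equation}\label{eq:log}
S_j<\ell+\frac1{2K\tepsg}\sum_{i\le j}\hat\alpha_iW_i\qquad(0\le j<T).
\end{equation}

\smallskip\noindent
\emph{Step 2: Stopping at level $B$.}
Condition \eqref{eq:t-sfo} says that $B\ge1+2\ell$. Put
\[
b_i:=\hat\alpha_i\,\mathbf 1\{S_{i-1}<B\},\qquad H:=K(1+B)\ge B .
\]
These weights are predictable. Let $j\le t$ be the last index with $b_j>0$, so
that $b_i=\hat\alpha_i$ for $i\le j$. By Lemma~\ref{lem:weights}, on every
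path,
\[
\sum_{i\le t}b_i\le K(1+S_{j-1})\le H .
\]
On $\mathcal E_t$, Lemma~\ref{lem:count} gives $S_t\ge C_\alpha N(t)\ge B$.
Since $j=t$ or $b_{j+1}=0$, it follows that $S_j\ge B$. Then \eqref{eq:log}
yields
\begin{equation}\label{eq:large}
\sum_{i\le t}b_iW_i>2K\tepsg(B-\ell)\ge\tepsg H\qquad\text{on }\mathcal E_t .
\end{equation}
By Lemma~\ref{lem:err}, $\Prob(\mathcal E_t)\le2(1-p_0)/B^{q-1}$, and
Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:tails}}]
(i) Multiply $b_i$ by the predictable factor $\mathbf 1\{i\le T\}$. This
preserves both $\sum_ib_i\le H$ and \eqref{eq:large}. The last index $j\le t$
with $b_j>0$ now satisfies $j-1<T$. So Lemma~\ref{lem:weights} and
\eqref{eq:log} give, on every path,
\[
\sum_{i\le t}b_i\le K(1+S_{j-1})
\le K(1+\ell)+\frac1{2\tepsg}\sum_{i\le t}b_iW_i .
\]
Since $\E[b_iW_i]\le\tepsg\E b_i$, taking expectations gives
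$\E\sum_ib_i\le2K(1+\ell)$. Now use the first bound in Lemma~\ref{lem:err},
with $H\ge KB$ and $K\ge1$.

For (ii) and (iii), note that $\E_iI_i\ge p$ still holds by Markov's
inequality. Thus Lemma~\ref{lem:count} and \eqref{eq:large} remain valid, and
$\Prob(\mathcal E_t)\le\Prob\{M>rH\}$ for $M=\sum_{i\le t}b_i(W_i-\E_iW_i)$.

(ii) We use the martingale Fuk--Nagaev inequality \cite[Theorem~2.4]{FGL17},
with truncation level $qx/(q+2)$. It states that if $q>2$ and martingale
differences $\xi_i$ satisfy $\sum_i\E_i\xi_i^2\le V$ and
$\sum_i\E_i|\xi_i|^q\le U$ almost surely, for constants $U,V>0$, then
\[
\Prob\Bigl\{\sum_i\xi_i>x\Bigr\}
\le\exp\Bigl(-\frac{2x^2}{(q+2)^2e^qV}\Bigr)+\frac{2(1+2/q)^qU}{x^q}
\qquad(x>0).
\]
By Jensen's inequality and the calibration, it applies to $M$ with
$V=(1-p_0)^{2/q}r^2H$ and $U=(1-p_0)r^qH$. Take $x=rH$ and use $H\ge B$.

(iii) Put $c=e^\upsilon-1$. For $x\ge0$ and integers $k\ge2$ we have
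$x^k\le k!\,(e^{x^q}-1)$, as one sees by treating $x\le1$ and $x>1$
separately. Expanding the exponential therefore gives
$\E_i\exp\{sb_i(W_i-\E_iW_i)\}\le\exp\{cs^2b_i/(1-s)\}$ for $0<s<1$. Since
$\sum_ib_i\le H$, iteration gives $\E e^{sM}\le\exp\{cs^2H/(1-s)\}$. Apply
Markov's inequality with $s=r/(2c+r)$ and use $H\ge B$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cfo}}]
\emph{Step 1: One-step multiplier.}
Consider an accepted trial $i<T$, and drop hats and indices. The oracle gives
$W\le\epsg+\kappag\gamma\|G\|+(1-I)\epsc$. By Young's inequality and
\eqref{eq:eps-cfo1},
\[
\epsg\|y-x\|\le\tfrac\mu2\|y-x\|^2+\frac{\epsg^2}{2\mu},\qquad
\epsg\|y-x^\star\|\le\varthetam\bigl(\varepsilon+\tfrac\mu2\|y-x^\star\|^2\bigr).
\]
Since $\varepsilon<\phi(y)-\phi^\star$, these give
$\epsg\|d\|\le J+(1-\alpha)\epsg^2/(2\mu)$. Next, the bounds
$\gamma\le1/(2\mu)$, $\|d\|^2\le2\alpha\Phi/(\mu\sigma^2)$ and
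$\tkappag^2\le4\mu^2\sigma^2(\theta-\thetam)$ give
\[
\kappag\gamma\|G\|\,\|d\|-(\theta-\thetam)\gamma\|G\|^2
\le\frac{\kappag^2\gamma\|d\|^2}{4(\theta-\thetam)}\le(1-\chi)\alpha\Phi .
\]
As $0<\chi\le1$ and $\alpha<1$, inequality \eqref{eq:step} now implies
\[
\Phi^+\le(1-\chi\alpha)\Bigl(\Phi+\frac{\epsg^2}{2\mu}\Bigr)
+\frac A{2\mu}+(1-I)\frac{\epsc}\sigma\sqrt{\frac{2\Phi}\mu}.
\]
Let $u_i=e^{-C_\kappa}=1-\chi\sigma C_\alpha$ on good trials, and $u_i=1$
otherwise. Then $1-\chi\alpha\le u_i$. Also $C_0u_i\ge1$, because
$C_\alpha\le\sqrt{\thetam}$ and $C_0\ge1/(1-\sqrt{\thetam})$. Since
$C_1\ge(\epsg^2+C_0A)/(2\mu)$ and $\Phi_i>\varepsilon$, we obtain
\begin{equation}\label{eq:mult}
\Phi_{i+1}\le u_i\bigl[\Phi_i+C_1+(1-I_i)C_2\sqrt{\Phi_i}\bigr]
\le u_i\,(1+C_1/\varepsilon)\,R^{1-I_i}\,\Phi_i .
\end{equation}
This also holds on rejected trials, where $u_i=1$.

\smallskip\noindent
\emph{Step 2: Summation.}
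By the definition of $p'$, for every real $s$,
\[
\frac{C_\kappa(s-p_0)}m-\ln(1+C_1/\varepsilon)-(1-s)\ln R=D(s-p').
\]
At $s=p$ the left side is positive, by \eqref{eq:eps-cfo2} and
$R^{\deltag}\le1+\deltag(R-1)$. Hence $p'<p$, and $p'\ge p_0$ is clear.
Condition \eqref{eq:grad} follows from \eqref{eq:PL} and \eqref{eq:eps-cfo1}.
On $\mathcal E_t$ there are thus at least $\bar N(t)$ good trials, and at most
$(1-\hat p)t$ trials that are not true. So \eqref{eq:mult} gives
\[
\ln(\Phi_{t+1}/\varepsilon)\le\ell+C_\kappa N_0-D(\hat p-p')\,t\le0 .
\]
This contradicts \eqref{eq:before}. Hence $\Prob(\mathcal E_t)=0$, and
Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gc}}]
\emph{Step 1: A shifted Lyapunov function.}
Put $c:=A/(1-\nudec)$. On every trial,
\[
\Theta_i\hat\gamma_i\bigl[A-(\theta-\thetam)\|G_i\|^2\bigr]
\le c\,(\hat\gamma_i-\hat\gamma_{i+1}).
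\]
Indeed, if the trial is not reliable, the right side equals $A\hat\gamma_i$. If
it is reliable, the condition on $\epsrel$ makes the left side at most
$-c(\nuinc-1)\hat\gamma_i$. Since $\mu=0$, we have $v_i=z_i$, so
$\|d_i\|\le\alpha_i\Omega$ on accepted trials. Define
$\Psi_i:=\Phi_i-c(\gamma_{\max}-\hat\gamma_i)\le\Phi_i$. By
Lemma~\ref{lem:step},
\begin{equation}\label{eq:psi}
\Psi_{i+1}\le(1-a_i)\Phi_i-c(\gamma_{\max}-\hat\gamma_i)+a_i\Omega W_i
\le(1-a_i)\Psi_i+a_i\Omega W_i .
\end{equation}

\smallskip\noindent
\emph{Step 2: Reduction to a plain average.}
Let $\lambda_i:=\prod_{j\le i}(1-a_j)$, with $\lambda_0=1$. By
\eqref{eq:alpha}, $\lambda_i=\eta_{i+1}/\eta_1$, so that
$a_i=\Theta_i\alpha_0\sqrt{\lambda_i\hat\gamma_i/\gamma_0}$. Therefore
\[
\lambda_i^{-1/2}-\lambda_{i-1}^{-1/2}
=\frac{1-\sqrt{1-a_i}}{\sqrt{\lambda_i}}
\ge\frac{a_i}{2\sqrt{\lambda_i}}
=\frac{\Theta_i\alpha_0}2\sqrt{\frac{\hat\gamma_i}{\gamma_0}} .
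\]
Work on $\mathcal E_t$. The choice of $\varepsilon_\nabla$ gives
\eqref{eq:grad}, so Lemma~\ref{lem:count} and \eqref{eq:t-gc} give
$N(t)\ge2(\hat p-p_0)t/(3m)$. Summing the last display, and keeping only the
good trials on the right, yields $\lambda_t\le C_{\hat p}/t^2$. For $i\le t$ we
have $\lambda_i\ge\lambda_t$, and hence
\[
\frac{\lambda_t}{\lambda_i}\,a_i
\le\alpha_0\sqrt{\frac{\lambda_t\gamma_{\max}}{\gamma_0}}\le\frac\Gamma t .
\]
Iterating \eqref{eq:psi} and using \eqref{eq:before} and \eqref{eq:t-gc}, we
find
\[
\varepsilon<\Phi_{t+1}
\le c\gamma_{\max}+\lambda_t\Phi_1
+\Omega\sum_{i\le t}\frac{\lambda_t}{\lambda_i}a_iW_i
\le\varepsilon+\Omega\Gamma\Bigl(\frac1t\sum_{i\le t}W_i-\tepsg\Bigr).
\]
Thus $\sum_{i\le t}W_i>\tepsg t$ on $\mathcal E_t$. Lemma~\ref{lem:err} with
$b_i=1$ and $H=t$ gives $\Prob(\mathcal E_t)\le2(1-p_0)/t^{q-1}$, and
Lemma~\ref{lem:count} completes the proof.
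\end{proof}

\end{document}
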